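# Polynomial Representations of Non-dominated Solutions under an Evidential Linear Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 0-1 optimization problems whose costs are described by a belief function with compact rectangular focal sets. The maximal and the E-admissible solutions then coincide, and Vu, Afifi, Lefèvre and Pichon asked for a polynomial representation of all of them, at least for matroids. We prove two dichotomies, each valid for trees of tables, linear extended formulations and semidefinite extended formulations. First, a class of 0-1 problems of bounded width, closed under fixing and duplicating elements, has polynomial representations iff adjacent solutions differ in boundedly many elements. Second, a minor-closed class of matroids representable over a fixed finite field has polynomial representations iff it has bounded branch-width. For spanning trees of graphs with at most $n$ edges and branch-width at most $k$, where $24\le k\le n^{1/3}$, the worst-case size of a tree of tables or a linear formulation is $n^{\Theta(k)}$, even on planar graphs. These results need no complexity assumption. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the matroid dichotomy extends to arbitrary data structures for linear optimization.

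*Keywords:* Belief function, E-admissibility, Possibly optimal solution, Matroid, Extended formulation, Branch-width.

## 1. Introduction

This paper concerns combinatorial optimization with a linear objective whose coefficients are only partly known. Cautious decision criteria then return a set of non-dominated solutions, which may be exponentially large. Suppose, for instance, that a network must be built from links that are cheap, expensive, or of unknown price. The decision maker may ask how many networks are non-dominated, whether one of them avoids certain links, or which of them has the least environmental impact. Such questions call for a compact description of the whole set.

Vu et al. [26] modelled the uncertainty by a belief function whose focal sets are Cartesian products of compact sets. They proved that, for 0-1 problems, maximality and E-admissibility both select the *possibly optimal* solutions for certain cost intervals. They left open whether these solutions have a polynomial representation, for combinatorial problems in general or at least for matroids.

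Earlier results made a positive answer plausible for matroids. Destercke and Guillaume [6] gave a compact representation for item selection, that is, for uniform matroids. Whether an element belongs to a possibly optimal basis can be decided efficiently [18, 29], and Davot et al. [5] gave an efficient enumeration of these bases. In contrast, the question about a single element is NP-hard for paths, assignments and cuts; Grüne et al. [13] survey these results and prove general hardness theorems for partial inverse problems. None of this determines the size of a representation for general matroids, or even for spanning trees.

Our contributions are as follows.

1. For classes of 0-1 problems of bounded width that are closed under fixing and duplicating elements, polynomial representations exist exactly when adjacent solutions differ in boundedly many elements (Theorem 1). Shortest paths fail already on series-parallel graphs.
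2. The answer is negative for matroids. Spanning trees of graphs with $n$ edges, each of cost 0, 1 or unknown, can require $2^{\Omega(n/\log n)}$ linear inequalities (Proposition 3).
3. For spanning trees at branch-width $k$, with $24\le k\le n^{1/3}$, the worst-case size of tree and linear representations is $n^{\Theta(k)}$ (Theorem 2). The lower bound holds on planar graphs, whose ordinary spanning tree polytope has a formulation of linear size [28].
4. A minor-closed class of matroids representable over a fixed finite field has polynomial representations exactly when it excludes a planar graph or, equivalently, has bounded branch-width (Theorem 3).

The central construction encodes all labellings of a planar graph of degree at most four, with any number of labels, as non-dominated trees of a planar graph of comparable width. One consequence is that non-dominated trees escape the $f(k)\,n$ bound known for sets definable in monadic second-order logic [19].

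Several ideas come from earlier work. Our upper bound for matroids combines the boundary subspaces of Hliněný [14] with the bottleneck thresholds that Cardinal et al. [2] use for Stackelberg spanning trees. Hardness caused by connectivity requirements appears in [1], and the graph of Proposition 3 adapts a reduction of van 't Hof et al. [16]. We also use the knapsack encoding of [22], grid tiling [21], and the grouping of bits in [8].

Sections 2 and 3 recall background on non-dominated solutions and extended formulations. Section 4 defines the representations, Section 5 contains the results, and Section 6 concludes.

## 2. Combinatorial problems with evidential coefficients

Let $E$ be a set of $n\ge2$ elements and let $\emptyset\ne X\subseteq\{0,1\}^E$. We identify 0-1 vectors with sets, write $c(S)=\sum_{e\in S}c_e$, and put $[N]=\{1,\dots,N\}$. The problem is to minimize $c^Tx$ over $x\in X$.

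The costs are described by a mass function $m$ with finitely many focal sets $F=\times_{e}F_e$, where each $F_e\subseteq\mathbb R$ is compact. Put
$$l_e=\sum_F m(F)\min F_e,\qquad u_e=\sum_F m(F)\max F_e .$$
For $x\in X$, let $c^x$ equal $l$ on $x$ and $u$ outside $x$. By [26, Proposition 16], the following are equivalent: $x$ is maximal; $x$ is E-admissible; $x$ is optimal for some $c\in\times_e[l_e,u_e]$; $x$ is optimal for $c^x$. We call these solutions *non-dominated*. They form the set
$$Opt(X)=\{x\in X:\ u(y\setminus x)-l(x\setminus y)\ge0\ \text{ for all }y\in X\}. \tag{1}$$
Every family of intervals arises from a single focal set, so we work directly with intervals.

We write $Opt(M)$ when $X$ is the set of bases of a matroid $M$, and $Opt(G)$ when it is the set of spanning trees of a connected graph $G$. Parallel edges are allowed. A basis is optimal iff no single exchange improves it. Applying this to $c^B$ gives a known test (see [18, 29]).

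**Lemma 1.** *A basis $B$ is non-dominated iff $l_e\le u_f$ for every $f\notin B$ and every $e\in B$ on the fundamental circuit of $f$.*

A *branch decomposition* of $E$ is a tree whose leaves are the elements of $E$ and whose other nodes have degree three. Each tree edge splits $E$ into two sets, both said to be *displayed*. We use three measures of a set $A\subseteq E$.

- For a graph, count the vertices incident with both $A$ and $E\setminus A$.
- For a matroid, take $\mathrm{rk}(A)+\mathrm{rk}(E\setminus A)-\mathrm{rk}(E)$.
- For a general $X$, count the classes of the following equivalence on $\{0,1\}^A$: two vectors $a,a'$ are equivalent if $(a,b)\in X\Leftrightarrow(a',b)\in X$ for all $b\in\{0,1\}^{E\setminus A}$.

Take the largest measure of a displayed set and minimize it over decompositions. This defines the *branch-width* of a graph or matroid, and the *width* of $X$. If a graph has a tree decomposition with bags of at most $k$ vertices, its branch-width is at most $k$ [23].

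## 3. Extended formulations

For a finite set $Y$ of vectors, let $\mathrm{xc}(Y)$ be the least $d$ such that $\mathrm{conv}(Y)$ is an affine image of the intersection of $\mathbb R^d_{\ge0}$ with an affine subspace. It counts the inequalities of a smallest linear program for $Y$, with auxiliary variables allowed. Using $d\times d$ positive semidefinite matrices instead defines $\mathrm{sxc}(Y)$, and $\mathrm{sxc}(Y)\le\mathrm{xc}(Y)$.

A *face* of $Y$ is a subset obtained by requiring equality in some linear inequalities valid on $Y$. A face of a face is a face. We write $Z\preceq Y$ if $Z$ is an affine image of a face of $Y$. This relation is transitive, and it implies $\mathrm{xc}(Z)\le\mathrm{xc}(Y)$ and $\mathrm{sxc}(Z)\le\mathrm{sxc}(Y)$.

For $\mathrm{COR}_r=\{\xi\xi^T:\xi\in\{0,1\}^r\}$, it is known that
$$\mathrm{xc}(\mathrm{COR}_r)\ge1.5^r,\qquad \mathrm{sxc}(\mathrm{COR}_r)\ge2^{r^{\Omega(1)}}. \tag{2}$$
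The first bound is from [17], improving [7], and the second is from [20]. Moreover, there is a family of bounded-degree graphs on $r$ vertices whose independent sets have $\mathrm{xc}\ge2^{\Omega(r/\log r)}$ [12].

## 4. Representing non-dominated solutions: modelling

The instance itself describes $Opt(X)$ through (1). A useful representation must do more, by making questions about the whole set tractable. Linear and semidefinite formulations are two standard choices. A third is a form of junction tree.

**Definition 1.** *A tree representation of $Y\subseteq\{0,1\}^E$ is a tree of maximum degree at most three, with leaf set $E$ and a finite table at each node. Each row of a table assigns a state to every tree edge incident with the node. At a leaf $e$, it also assigns a bit $x_e$. A selection is a choice of one row per node such that both ends of each tree edge give it the same state. Reading the bits must be a bijection from the selections onto $Y$. The size is the total number of rows.*

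The following properties are standard (see [27]).

**Lemma 2.** *Given a tree representation of $Y\neq\emptyset$ of size $d$, one can count the points of $Y$ and minimize a linear function over them in polynomial time, also after fixing any coordinates. Moreover, $\mathrm{xc}(Y)\le d$.*

*Proof.* Fixing coordinates deletes rows at leaves. Counting and minimization are done by sum-product and min-sum dynamic programming.

For the last claim, give each row a nonnegative weight. Require total weight one in each table, and require both ends of each tree edge to give each state the same total weight. Let $x_e$ be the weight of the rows with bit 1 at leaf $e$. Every selection gives a feasible point.

Conversely, given feasible weights, draw a row at some root according to its weights. Then draw the row of each child conditionally on the state fixed by its parent. This random selection has the given weights as marginals, so $x\in\mathrm{conv}(Y)$. □

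A class of problems has *polynomial* tree, linear or semidefinite representations if one polynomial in $n$ bounds the corresponding size for $Opt(X)$, for all $X$ in the class and all intervals. By Lemma 2, each of these three properties implies the next.

We also use a notion with no prescribed format. A class has *polynomial data structures* for a type of query if every instance can be assigned a string of length polynomial in $n$, from which a fixed polynomial-time algorithm answers all such queries. The time needed to produce the string is unrestricted. An *optimization query* asks for the minimum over $Opt(X)$ of a linear function with integer coefficients given in unary.

## 5. Representing non-dominated solutions: bounds and characterizations

### 5.1. The general case

Two solutions are *adjacent* if they span an edge of $\mathrm{conv}(X)$. The *exchange length* of $X$ is the largest value of $|x\triangle y|$ over adjacent solutions. We first show that short exchanges suffice at bounded width.

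**Proposition 1.** *If $X$ has width at most $\omega$ and exchange length at most $\Delta$, where $\Delta\ge1$, then $Opt(X)$ has a tree representation of size $n^{O(\omega\Delta^2)}$ for all intervals.*

*Proof.* Root a suitable decomposition at a new node subdividing one of its edges. Let $A$ be the set of leaves below a node, and write $[a]$ for the class of $a\in\{0,1\}^A$. The *summary* of $a$ consists of $[a]$ and the numbers
$$g_a(\kappa,j)=\min\{u(b\setminus a)-l(a\setminus b):\ b\in\{0,1\}^A,\ [b]=\kappa,\ |a\triangle b|=j\}$$
for all classes $\kappa$ and $0\le j\le\Delta$. An empty minimum is $+\infty$.

At a node with two children, the class of $(a_1,a_2)$ depends only on $[a_1]$ and $[a_2]$, as one sees by replacing one part at a time. Denote it by $[a_1]*[a_2]$. Then
$$g_{(a_1,a_2)}(\kappa,j)=\min\{g_{a_1}(\kappa_1,j_1)+g_{a_2}(\kappa_2,j_2):\ \kappa_1*\kappa_2=\kappa,\ j_1+j_2=j\}.$$
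Thus the children's summaries determine that of the parent.

At the root, $X$ is itself a class. A vertex of a polytope is optimal iff no adjacent vertex is better. By (1), $x\in Opt(X)$ iff $[x]=X$ and $g_x(X,j)\ge0$ for all $j\le\Delta$.

Use summaries as states. A leaf has one row per bit. Any other node has one row per pair of summaries of its children, and the root keeps only the rows that pass the test above. This represents $Opt(X)$.

Each finite value $g_a(\kappa,j)$ is a sum of at most $\Delta$ of the numbers $u_e,-l_e$. Hence a non-root node has at most $\omega(2n+2)^{\Delta(\Delta+1)\omega}$ summaries, which gives the size bound. □

For the converse, we use two operations. *Fixing* an element restricts $X$ to one value of its coordinate, provided some solution remains, and removes that coordinate. *Duplicating* $e$ replaces it by two alternatives $e^0,e^1$, like parallel arcs. A solution that used $e$ now uses exactly one of them, and any other solution uses neither. We call the new solutions *lifts* of the old one.

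**Proposition 2.** *Let $x,y\in X$ be adjacent, let $D=x\setminus y$, and suppose $|D|\ge2r^2$ with $r\ge2$. Obtain $X'$ by duplicating each element of $D$. Then $\mathrm{COR}_r\preceq Opt(X')$ for some intervals.*

*Proof.* We first encode $\mathrm{COR}_r$ by a knapsack constraint, as in [22]. Take binary variables $\xi_i$ for $i\in[r]$, and $\eta^{00}_{ij},\eta^{01}_{ij},\eta^{10}_{ij},\eta^{11}_{ij}$ for $i<j$, subject to
$$\sum_{a,b}\eta_{ij}^{ab}=1,\qquad \eta^{00}_{ij}+\eta^{01}_{ij}+\xi_i=1,\qquad \eta^{00}_{ij}+\eta^{10}_{ij}+\xi_j=1 .$$
Each $\xi$ extends to exactly one solution, and it satisfies $\eta^{11}_{ij}=\xi_i\xi_j$. All left-hand sides lie in $\{0,\dots,4\}$. Multiplying the equations by distinct powers of 5 and adding them therefore gives one equivalent equation.

There are at most $2r^2$ variables. Padding with zero weights, we obtain $w\in\mathbb Z_{\ge0}^D$ and $W\ge0$ such that
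$$\mathrm{COR}_r\preceq\{S\subseteq D: w(S)=W\}\preceq\{S\subseteq D:w(S)\le W\}.$$

Since $x$ and $y$ are adjacent, there is a vector $c$ with $c(x)=c(y)$ and $c(z)\ge c(y)+W$ for every other $z\in X$. Obtain $c'$ by subtracting $W$ from one coordinate of $c$ in $D$. Give each $e\notin D$ the exact cost $c_e$. For $e\in D$, give $e^0$ the interval $[c'_e,c'_e+w_e]$ and $e^1$ the exact cost $c'_e+w_e$.

Let $x^S$ be the lift of $x$ that uses $e^1$ exactly for $e\in S$. Under its most favourable costs $c^{x^S}$:

- $x^S$ is a cheapest lift of $x$, and it costs $c(y)-W+w(S)$;
- the unique lift of $y$ costs $c(y)$;
- every lift of any other $z$ costs at least $c(z)-W\ge c(y)$.

Hence $x^S$ is non-dominated iff $w(S)\le W$. The lifts of $x$ form a face of $X'$, so the non-dominated ones form a face of $Opt(X')$. Projecting it onto the coordinates $e^1$ gives the knapsack set. □

**Example 1.** Take two internally disjoint $s$-$t$ paths, one with a single arc and one with $d$ arcs, and double each arc of the second. For suitable intervals, the non-dominated paths of this series-parallel graph have $\mathrm{xc}\ge2^{\Omega(\sqrt d)}$. The same holds for assignments: take a cycle of length $2d$ and double every other edge.

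We obtain the first dichotomy.

**Theorem 1.** *Consider a class of 0-1 problems of bounded width, closed under fixing and duplicating elements. The following are equivalent:*

*(i) its exchange length is bounded;*

*(ii) it has polynomial tree representations;*

*(iii) it has polynomial linear representations;*

*(iv) it has polynomial semidefinite representations.*

*The implication (iv) ⇒ (i) holds without the assumption on width.*

*Proof.* Proposition 1 and Lemma 2 give (i) ⇒ (ii) ⇒ (iii) ⇒ (iv).

Suppose (i) fails. For arbitrarily large $d$, there are adjacent solutions with $|x\triangle y|=d$ and $|x\setminus y|\ge d/2$. Fix all coordinates on which they agree. This leaves $d$ elements, and the two solutions remain adjacent because we have passed to a face. Apply Proposition 2 with $r=\lfloor\sqrt d/2\rfloor$. By (2), the class contains an instance with at most $2d$ elements and $\mathrm{sxc}\ge2^{d^{\Omega(1)}}$, so (iv) fails. □

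Among families of sets of equal cardinality, those of exchange length at most two are exactly the families of bases of matroids [11]. Matroids thus avoid this first obstruction. We show next that they meet a second one.

### 5.2. Spanning trees with missing costs

A *monotone clause* on variables $\xi_1,\dots,\xi_r$ is a pair $(C,\sigma)$ with $\emptyset\ne C\subseteq[r]$ and $\sigma\in\{0,1\}$. It requires $\xi_i=\sigma$ for some $i\in C$. Satisfiability of monotone clauses of size at most three is NP-complete [9].

**Proposition 3.** *Consider graphs in which every edge has interval $[0,0]$, $[1,1]$ or $[0,1]$.*

*(a) For infinitely many $n$, some such graph with $n$ edges has $\mathrm{xc}(Opt(G))\ge2^{\Omega(n/\log n)}$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are no polynomial data structures for deciding whether some non-dominated tree contains a given edge and avoids a given set of edges.*

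*Proof.* For a set $\Phi$ of monotone clauses, build a graph $G_\Phi$ with two poles $o_0,o_1$, one vertex per variable and one vertex per clause. Its edges are:

- $o_0o_1$, with interval $[1,1]$;
- an edge from each variable to each pole, with interval $[0,1]$;
- an edge from each clause $(C,\sigma)$ to each variable in $C$, with interval $[0,1]$;
- a *test edge* from each clause $(C,\sigma)$ to $o_\sigma$, with interval $[0,0]$.

By Lemma 1, a tree $T$ containing $o_0o_1$ is non-dominated iff each test edge outside $T$ has both ends in one component of $T-o_0o_1$.

Let $\Psi\subseteq\Phi$. Suppose that a non-dominated tree $T$ contains $o_0o_1$ and avoids the test edges of $\Psi$. Put $\xi_i=\sigma$ when variable $i$ lies in the component of $o_\sigma$. A clause $(C,\sigma)\in\Psi$ lies in that component and has a tree neighbour in $C$. Hence $\xi$ satisfies $\Psi$.

Conversely, let $\xi$ satisfy $\Psi$. Start from $o_0o_1$ and attach each variable $i$ to $o_{\xi_i}$. Attach each clause of $\Psi$ to a variable satisfying it, and each other clause by its test edge. This tree is non-dominated.

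For (a), take $\Psi=\Phi$. The non-dominated trees that contain $o_0o_1$ and no test edge form a face. On it, $x_{io_0}+x_{io_1}\le1$ is valid for each variable $i$. Impose equality and project onto the coordinates $x_{io_1}$. By the above, this gives exactly the satisfying assignments of $\Phi$. Now take one clause $(\{i,j\},0)$ for each edge $ij$ of a bounded-degree graph from [12]. The satisfying assignments are its independent sets, and $G_\Phi$ has $\Theta(r)$ edges.

For (b), we use the advice argument of [25]. Let $\Phi$ contain all monotone clauses of size at most three. The graph depends only on $r$, and one query decides whether a given $\Psi\subseteq\Phi$ is satisfiable. Its data structure would be polynomial advice for an NP-complete problem. □

### 5.3. Matroids of bounded branch-width

We now give a positive result whose exponent is linear in the branch-width.

**Proposition 4.** *Let $1\le k\le n$, and let the intervals be arbitrary.*

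*(a) If $M$ is representable over a finite field $\mathbb F$ and has branch-width at most $k$, then $Opt(M)$ has a tree representation of size at most $2n(2n|\mathbb F|^k)^{3k}$.*

*(b) If $G$ has branch-width at most $k$, then $Opt(G)$ has a tree representation of size at most $2n(2nk^2)^{3k}=n^{O(k)}$.*

*Proof.* In case (a), let vectors $v_e$ represent $M$, and let $V_e$ be the span of $v_e$. In case (b), work over $\mathrm{GF}(2)$ with one coordinate per vertex. Let $V_e$ be spanned by the unit vectors of the two ends of $e$, and let $v_e$ be their sum. In both cases put
$$V_A=\sum_{e\in A}V_e,\qquad U_A=V_A\cap V_{E\setminus A}.$$
Fix a decomposition in which $\dim U_A\le k$ for every displayed $A$. Let $\Theta$ be the set of interval endpoints, so that $|\Theta|\le2n$. For $S\subseteq E$, the *message* from $A$ is the map
$$\mu^S_A(t)=U_A\cap\mathrm{span}\{v_e: e\in S\cap A,\ l_e\le t\},\qquad t\in\Theta .$$

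*Computing messages.* If a node splits $E$ into $A_1,A_2,A_3$, then
$$\mu^S_{A_1\cup A_2}(t)=U_{A_3}\cap\big(\mu^S_{A_1}(t)+\mu^S_{A_2}(t)\big). \tag{3}$$
The inclusion $\supseteq$ holds because $U_{A_1\cup A_2}=U_{A_3}$. For the other, write a vector of the left side as $w=w_1+w_2$, where $w_i$ is spanned by the $v_e$ with $e\in S\cap A_i$ and $l_e\le t$. Since $w\in V_{A_3}$, we have $w_1=w-w_2\in V_{A_2\cup A_3}$. So $w_1\in U_{A_1}$, and likewise $w_2\in U_{A_2}$.

*Testing non-dominance.* If $v_e$ is spanned by other elements, it belongs to $U_{E-e}$. Hence $S$ is a non-dominated basis iff
$$v_e\notin\mu^S_{E-e}(\max\Theta)\ \text{ for all }e\in S,\qquad v_e\in\mu^S_{E-e}(u_e)\ \text{ for all }e\notin S. \tag{4}$$
Indeed, the first condition says that $S$ is independent. The second says that each $e\notin S$ is spanned by elements of $S$ whose lower endpoints are at most $u_e$. Together they state that $S$ is a basis passing the test of Lemma 1.

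*Counting messages.* Extend a basis of $\mu^S_A(t)$ as $t$ increases. This writes the message as
$$t\mapsto\mathrm{span}\{w_i:t_i\le t\}$$
for $k$ pairs $(w_i,t_i)\in U_A\times\Theta$, some $w_i$ possibly zero. Call such maps *candidates*. In case (a), there are at most $R=(2n|\mathbb F|^k)^k$ of them.

In case (b), a vector is spanned by a set of edges iff it has an even number of ones on each component of the corresponding spanning subgraph. Each $w_i$ can therefore be taken to be zero or a sum of two unit vectors in $U_A$. With this restriction, there are at most $R=(2nk^2)^k$ candidates.

*Building the tables.* The state of a tree edge is a pair of messages, one from each side. An internal node has one row for each triple of incoming candidates, with outgoing messages given by (3). A leaf $e$ has one row for each bit and incoming candidate that satisfy the condition on $e$ in (4). Its outgoing message is determined by the bit.

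Consider a selection with bit set $S$. By induction on $|A|$, its message from $A$ equals $\mu^S_A$. So $S$ determines the selection, and $S$ satisfies (4). Conversely, the messages of any non-dominated basis define a selection. There are fewer than $2n$ nodes, each with at most $R^3$ rows. □

**Remark 1.** For fixed $k$ and $\mathbb F$, a suitable decomposition can be found in polynomial time from a representing matrix [15]. For rational endpoints, the tables can then be built in polynomial time. Counting non-dominated bases and optimizing a second linear objective over them are therefore polynomial problems in this case.

### 5.4. Planar graphs

We now show that the exponent in Proposition 4(b) has the right order. The first step is a gadget that forces a non-dominated tree to contain one of two prescribed edges.

#### 5.4.1. Links

Let $G$ be connected and loopless, with $1\le l_e\le u_e\le N$ for all edges. Let $\Lambda$ be a set of disjoint pairs of edges, called *links*. We construct $G^\Lambda$ in two steps.

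1. Replace each edge $e$ by a path of three edges with inner vertices $p_e,q_e$. The *middle edge* $p_eq_e$ keeps the name $e$ and receives the interval $[0,u_e]$. The two other edges, called *stubs*, receive $[l_e,l_e]$.
2. For each link $\lambda=\{e,f\}$, add vertices $p_\lambda,q_\lambda$. Add four *hooks* $p_\lambda p_e$, $p_\lambda p_f$, $q_\lambda q_e$, $q_\lambda q_f$ with interval $[0,N]$, and a *test edge* $p_\lambda q_\lambda$ with interval $[0,0]$.

**Lemma 3.** *Some face of $Opt(G^\Lambda)$ projects, on the middle edges, onto*
$$Y_0=\{x\in Opt(G):\ x_e+x_f\ge1\text{ for all }\{e,f\}\in\Lambda\}.$$
*If $G$ is drawn in the plane and the links can be drawn inside faces as disjoint curves between edge midpoints, then $G^\Lambda$ can be chosen planar.*

*Proof.* Take the face on which every stub is present, every test edge is absent, and every $p_\lambda$ and $q_\lambda$ has degree one. A spanning tree with these properties amounts to a spanning tree $T$ of $G$, together with one hook at each $p_\lambda$ and each $q_\lambda$. We apply Lemma 1 to the absent edges.

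An absent hook imposes nothing, since its upper endpoint is $N$.

The fundamental cycle of an absent middle edge $f$ is the subdivision of its fundamental cycle in $G$. The stubs carry the original lower endpoints, and $l_f\le u_f$. So the conditions for all absent middle edges hold iff $T\in Opt(G)$.

The test edge of $\lambda=\{e,f\}$ requires the tree path from $p_\lambda$ to $q_\lambda$ to contain no stub. This path starts and ends with a hook. It contains no other hook, because all link vertices are leaves. As middle edges are pairwise vertex-disjoint, the rest of the path must be the single edge $e$ or $f$. Thus $x_e+x_f\ge1$. Conversely, if $e\in T$, the hooks at $p_e$ and $q_e$ meet the requirement, and similarly for $f$.

For planarity, thicken each curve to a band whose two ends are the middle edges. Name their vertices so that $p_e$ and $p_f$ lie on the same side of the band. Draw the hooks along the sides and the test edge across the band. □

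#### 5.4.2. Encoding labellings

Let $H$ be a simple graph with an arbitrary orientation. For a labelling $z\in[N]^{V(H)}$, define a 0-1 vector $\chi(z)$ with one coordinate for each arc $gh$ and each $(a,b)\in[N]^2$. This coordinate equals 1 iff $z_g=a$ and $z_h=b$. Let $\mathrm{Lab}(H,N)$ be the set of all vectors $\chi(z)$.

**Proposition 5.** *Let $H$ be connected and planar, with at least one edge, maximum degree at most four and treewidth $\tau$. For every $N\ge2$, there is a planar graph $G(H,N)$ with intervals such that*
$$\mathrm{Lab}(H,N)\preceq Opt(G(H,N)).$$
*It has at most $40N^2|E(H)|$ edges and branch-width at most $\max(5\tau+5,24)$.*

The essential point is that the branch-width does not depend on $N$.

*Proof.* We define a graph $G$ and links $\Lambda$, and take $G(H,N)=G^\Lambda$.

*Construction.* A *switch* is a pair of parallel edges, one *inner* and one *outer*. One of the two is *marked* with a level $a\in[N]$ and has interval $[a,N]$. The other has interval $[1,N]$.

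For each vertex $g$ of $H$, form a *ring* by joining the following pieces end to end in a cycle:

- a *dial*, which is a path of edges $d_{g,1},\dots,d_{g,N}$, where $d_{g,a}$ has interval $[1,a]$;
- for each arc incident with $g$, a *chain* of $2N^2$ switches in series, indexed by $(a,b,\sigma)\in[N]^2\times\{+,-\}$.

An arc $gh$ thus has a *tail chain* in the ring of $g$ and a *head chain* in the ring of $h$. Their switches are marked as follows.

| Switch | Marked edge | Level |
|---|---|---|
| tail, $(a,b,+)$ or $(a,b,-)$ | inner | $a$ |
| head, $(a,b,+)$ | outer | $b$ |
| head, $(a,b,-)$ | inner | $b$ |

For each arc and each index, link the outer edges of the two switches with that index. Finally, for each arc of a fixed spanning tree of $H$, join an end of its tail chain to an end of its head chain by a *bridge* with interval $[1,1]$.

*Planarity.* Draw $H$ in the plane, and thicken its vertices to discs and its arcs to bands. Draw each ring along the boundary of its disc. Place each chain at the end of its band, with the outer edges facing the band, and order the switches so that equal indices face each other. The links then run in parallel along the band, and the bridge runs along one side. By Lemma 3, $G^\Lambda$ is planar.

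*First face.* By Lemma 3, it suffices to prove $\mathrm{Lab}(H,N)\preceq Y_0$. A tree contains at most one edge of each switch. Let $Y_1$ be the face of $Y_0$ on which it contains exactly one.

Such a tree contains all bridges and misses exactly one edge $d_{g,z_g}$ of each dial. This defines a labelling $z$. The indicator of $z_g\ge a$ is the affine function
$$\theta_{g,a}=\sum_{a'\ge a}\big(1-x_{d_{g,a'}}\big).$$
In Lemma 1, absent switch edges impose nothing, since their upper endpoint is $N$. The fundamental cycle of $d_{g,z_g}$ goes around the whole ring. Non-dominance is therefore equivalent to
$$x_e\le\theta_{g,a}\quad\text{for every } g \text{ and every marked edge $e$ of level $a$ in the ring of $g$.} \tag{5}$$
So $Y_1$ consists of all choices of a labelling and of one edge per switch that satisfy (5) and the link inequalities.

*Second face.* Let $Y_2$ be the face of $Y_1$ on which (5) is tight in all head chains. Fix an arc $gh$ and a pair $(a,b)$. The outer edges of the head switches $(a,b,+)$ and $(a,b,-)$ now have values $\theta_{h,b}$ and $1-\theta_{h,b}$.

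Let $y^\sigma_{ab}$ be the value of the inner edge of the tail switch $(a,b,\sigma)$. Its outer edge has value $1-y^\sigma_{ab}$. The remaining constraints, coming from the links and from (5), are exactly
$$y^+_{ab}\le\theta_{h,b},\qquad y^-_{ab}\le1-\theta_{h,b},\qquad y^+_{ab}\le\theta_{g,a},\qquad y^-_{ab}\le\theta_{g,a}. \tag{6}$$

*Third face.* All values are binary, so (6) implies $y^+_{ab}+y^-_{ab}\le\theta_{g,a}$ on $Y_2$. Let $Y_3$ be the face on which all these inequalities are tight. For every labelling $z$, it contains exactly one point, given by
$$y^+_{ab}=\theta_{g,a}\theta_{h,b},\qquad y^-_{ab}=\theta_{g,a}(1-\theta_{h,b}).$$
Set $y^+_{ab}=0$ when an index equals $N+1$. The coordinate $(gh,a,b)$ of $\chi(z)$ is then
$$y^+_{a,b}-y^+_{a+1,b}-y^+_{a,b+1}+y^+_{a+1,b+1}. \tag{7}$$
Hence $\mathrm{Lab}(H,N)$ is a linear image of $Y_3$.

*Size.* Since $|V(H)|\le2|E(H)|$, the graph $G$ has fewer than $(N+1)|V(H)|+8N^2|E(H)|\le10N^2|E(H)|$ edges. Subdivision triples this number. Each of the $2N^2|E(H)|$ links adds five edges, giving at most $40N^2|E(H)|$ in total.

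*Branch-width.* Let $J_g$ be the set of at most five vertices where the pieces of the ring of $g$ meet. In an optimal tree decomposition of $H$, replace each $g$ by $J_g$. The bags now have size at most $5\tau+5$.

For an arc $gh$, a *cell* consists of two linked switches, after subdivision, and the two vertices of their link. It has $4+8+2=14$ vertices. Along the band, only consecutive cells intersect. To a bag containing $J_g\cup J_h$, attach a path of bags, each consisting of $J_g\cup J_h$ and one cell. These bags have size at most 24.

The subdivided dials and bridges are paths. Treat them in the same way, with consecutive pairs of vertices in place of cells. The result is a tree decomposition of $G^\Lambda$ with bags of size at most $\max(5\tau+5,24)$. □

#### 5.4.3. The size of representations

Let $H_r$ be the $r\times r$ grid, with $r\ge2$. It has treewidth $r$ and fewer than $2r^2$ edges.

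Take as labels the ordered pairs from a finite set $Q$, so that $N=|Q|^2$. Call a labelling *consistent* if neighbours in a row have the same first component, neighbours in a column have the same second component, and each diagonal vertex has two equal components. The consistent labellings are exactly
$$z_{(i,j)}=(\xi_i,\xi_j),\qquad \xi_1,\dots,\xi_r\in Q .$$
They form a face of $\mathrm{Lab}(H_r,N)$, since consistency says that certain coordinates of $\chi$ vanish.

**Proposition 6.** *For all $r\ge2$ and $s\ge1$, there is a planar graph $G$ with intervals such that $\mathrm{COR}_{rs}\preceq Opt(G)$. It has at most $80r^216^s$ edges and branch-width at most $\max(5r+5,24)$.*

*Proof.* Take $Q=\{0,1\}^s$ and $G=G(H_r,4^s)$. A consistent labelling encodes $rs$ free bits. The product of a bit of $\xi_i$ and a bit of $\xi_j$ is a function of the single label $z_{(i,j)}$. It is therefore linear in the coordinates of $\chi$ on any arc incident with $(i,j)$. So $\mathrm{COR}_{rs}\preceq\mathrm{Lab}(H_r,4^s)$, and Proposition 5 applies. □

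**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $24\le k\le n^{1/3}$.*

*(a) For every connected graph $G$ with at most $n$ edges and branch-width at most $k$, and for all intervals, $Opt(G)$ has tree and linear representations of size at most $n^{Ck}$.*

*(b) For some planar graph of this kind and some intervals, every tree or linear representation of $Opt(G)$ has size at least $n^{ck}$.*

*Proof.* Part (a) follows from Proposition 4(b) and Lemma 2. For (b), apply Proposition 6 with
$$r=\lfloor k/5\rfloor-1\ge k/10,\qquad s=\lfloor\log_{16}(n^{1/3}/4)\rfloor .$$
The branch-width is at most $k$. Since $80r^2\le4n^{2/3}$, there are at most $n$ edges. By (2), $\mathrm{xc}(Opt(G))\ge1.5^{rs}=n^{\Omega(k)}$. Lemma 2 transfers the bound to tree representations. □

The same construction limits algorithms and data structures of any form.

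**Proposition 7.** *Consider optimization queries over the non-dominated spanning trees of planar graphs.*

*(a) Answering them is NP-hard. Under the Exponential Time Hypothesis, it cannot be done in time $f(k)n^{o(k)}$ for any computable $f$, where $k$ is the branch-width.*

*(b) They have no polynomial data structures unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Let $\Gamma$ be a simple graph with vertex set $Q$, let $2\le r\le|Q|$, and put $N=|Q|^2$. Let $\psi$ be the sum of the coordinates of $\chi$ that violate consistency or give an off-diagonal vertex of $H_r$ a label that is not an edge of $\Gamma$. Its minimum over $\mathrm{Lab}(H_r,N)$ is zero iff $\Gamma$ has a clique of size $r$.

By (7), $\psi$ is a linear function of the tree with polynomially bounded integer coefficients. It must be minimized over a face of $Opt(G(H_r,N))$ obtained in four rounds: one in Lemma 3 and three in Proposition 5. In each round, let $\varphi$ be the sum of the slacks of the inequalities made tight. It has polynomially bounded integer coefficients, is nonnegative on the previous face, and vanishes there exactly on the next, nonempty, face.

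Choose an integer $K$ just above twice the sum of the absolute coefficients of $\psi$. Then the minimum of $K\varphi+\psi$ on the previous face equals the minimum of $\psi$ on the next one. Repeat this replacement from the last round to the first. After four steps, we have an equivalent query on $Opt(G(H_r,N))$ whose coefficients are still polynomially bounded. The graph and the query are computable in polynomial time.

The graph has $O(r^2|Q|^4)$ edges and branch-width $O(r)$. The clique problem is NP-hard, and under the Exponential Time Hypothesis it has no $f(r)|Q|^{o(r)}$ algorithm [4]. This proves (a). The graph and its intervals depend only on $r$ and $|Q|$, so polynomial data structures would give polynomial advice for the clique problem. This proves (b). □

### 5.5. Matroidal problems

We use the grid theorem of Geelen, Gerards and Whittle [10]. For every finite field $\mathbb F$ and every planar graph $H$, the $\mathbb F$-representable matroids with no minor isomorphic to the cycle matroid of $H$ have bounded branch-width. Together with the preceding bounds, it gives the second dichotomy.

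**Theorem 3.** *Let $\mathbb F$ be a finite field and let $\mathcal M$ be a class of $\mathbb F$-representable matroids, closed under minors and isomorphism. The following are equivalent:*

*(i) $\mathcal M$ omits the cycle matroid of some planar graph;*

*(ii) $\mathcal M$ has bounded branch-width;*

*(iii) $\mathcal M$ has polynomial tree representations;*

*(iv) $\mathcal M$ has polynomial linear representations;*

*(v) $\mathcal M$ has polynomial semidefinite representations.*

*When they fail, $\mathcal M$ contains instances with at most $n$ elements for which $\mathrm{xc}\ge2^{\Omega(\sqrt n)}$ and $\mathrm{sxc}\ge2^{n^{\Omega(1)}}$. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, they are also equivalent to:*

*(vi) $\mathcal M$ has polynomial data structures for optimization queries.*

*Proof.* The grid theorem gives (i) ⇒ (ii), and Proposition 4(a) gives (ii) ⇒ (iii). Lemma 2 gives (iii) ⇒ (iv) ⇒ (v) and (iii) ⇒ (vi).

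If (i) fails, $\mathcal M$ contains the cycle matroids of all planar graphs. Proposition 6 with $s=1$, together with (2), gives the stated lower bounds. Hence (v) fails. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then (vi) fails too, by Proposition 7(b). □

For graphs, large width is an obstruction in each individual network.

**Corollary 1.** *There is $\delta>0$ such that every connected graph $G$ of sufficiently large branch-width $k$ admits intervals with $\mathrm{xc}(Opt(G))\ge2^{k^\delta}$.*

*Proof.* The graph has treewidth at least $k-1$, so it has a grid minor of side $k^{\Omega(1)}$ [3]. Every connected planar graph with $d$ edges is a minor of a grid of side $O(d)$ [24]. Hence $G$ has as a minor the graph $G'$ of Proposition 6 with $s=1$ and $r=k^{\Omega(1)}$.

The cycle matroid of $G'$ is obtained by contracting an independent set $I$ and deleting a coindependent set $D$. Keep the intervals of $G'$. Give the edges of $I$ an exact cost below all endpoints, and those of $D$ an exact cost above all endpoints. By Lemma 1, a tree $B\cup I$ avoiding $D$ is non-dominated iff $B\in Opt(G')$. These trees form a face, so $Opt(G')\preceq Opt(G)$, and (2) applies. □

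**Remark 2.** The finite field is needed in Theorem 3. Uniform matroids have unbounded branch-width but polynomial tree representations, in agreement with [6]. It suffices to record, below each node, the number of chosen items, the largest lower endpoint of a chosen item, and the smallest upper endpoint of a rejected item. However, our proof of (v) ⇒ (i) applies to every isomorphism-closed class of matroids.

## 6. Conclusion

The maximal and E-admissible solutions of a 0-1 problem do not in general have polynomial tree, linear or semidefinite representations, even for spanning trees of planar graphs. We identified two obstructions. Long exchanges are the only one for classes of bounded width closed under fixing and duplication. Large planar minors are the only one for minor-closed classes of matroids representable over a fixed finite field. For spanning trees with $24\le k\le n^{1/3}$, the branch-width $k$ also determines the worst-case exponent of tree and linear representations up to a constant factor.

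Two questions remain open: i) which minor-closed classes of matroids have polynomial representations when no finite field is fixed; and ii) what the best constant is in the exponent of Theorem 2.
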